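\documentclass[oneside,reqno]{amsart}

\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\av}{\boldsymbol{a}}
\newcommand{\mx}{\bm{\mu}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\dist}{\mathrm{d}}
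\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\eff}{eff}

\begin{document}

\title[A Short Proof for $D$-Optimal Subsampling]{A Short Proof for the $D$-Optimal
Subsampling Design in Multiple Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When only a fixed proportion of a large data set can be used to fit a linear regression,
one has to decide which units to keep.
Glemser and Schwabe have shown that, for elliptically distributed covariates,
the unique $D$-optimal subsampling design keeps the units farthest from the mean
in Mahalanobis distance.
Their proof combines a constrained equivalence theorem with symmetrization over the
rotation group.
We give a proof which needs neither.
It consists of one application of the inequality of arithmetic and geometric means
and one integral with nonnegative integrand,
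and it yields optimality and uniqueness together.
The same two steps and a first order expansion of a determinant also prove
their characterization for arbitrary covariate densities.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Many data sets contain far more units than can be labeled or processed,
so that a regression has to be fitted on a subsample.
\citet{ma2014} draw this subsample at random with probabilities derived from leverage scores.
\citet{wang2019} choose it deterministically from the extreme values of the covariates,
guided by an upper bound on the determinant of the information matrix.
\citet{riquelme2017} accept a unit when a weighted norm of its whitened covariates
exceeds a threshold.
If the distribution of the covariates is known, the best selection rule is an optimal design
under an upper bound on the design measure.
The theory of such designs goes back to \citet{wynn1977} and \citet{fedorov1989}.
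Its central tool is an equivalence theorem, of which \citet{sahm2001} give a general form
and \citet{yang2026} a version for finite data sets.
Within this theory, \citet[Section~4.2]{pronzato2021} identify the optimum
for normal covariates by a symmetry argument,
and \citet{reuter2023} treat polynomial models in a single covariate.

\citet{glemser2023} solve the problem for multiple linear regression.
Their main result (Theorem~3.6 there) states that, for every elliptical distribution,
the only $D$-optimal design is the restriction of this distribution to the exterior
of a concentration ellipsoid.
They first deduce an implicit characterization for general densities
(their Theorem~3.1) from the theorem of \citet{sahm2001}.
They then reduce the spherical case (their Theorem~3.5) to rotation invariant designs
by means of hyperspherical coordinates, Haar measure and a finite rotation group,
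and finish with an affine transformation.

In this note we prove all three theorems, under the original assumptions,
from one short lemma.
The theorems are due to Glemser and Schwabe, and the ideas in the lemma are classical.
That an information matrix is optimal if it has maximal trace and is a multiple of the identity
is a principle of \citet{kiefer1975}.
That a threshold rule maximizes a linear functional is the argument of \citet{neyman1933},
known in analysis as the bathtub principle \citep[Theorem~1.14]{lieb2001}.
Closest in spirit among the works on subsampling are \citet{riquelme2017},
who motivate their rule by observing that large norms give a large trace
and that thresholding keeps symmetric covariates uncorrelated.
Our contribution is to show that these ideas alone give the exact theorem,
uniqueness included.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:design} states the results.
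In Section~\ref{sec:discussion} we compare the argument with the earlier ones.
The Appendix contains the complete proofs, which use no result from the works cited above.

\section{Model Specification}
\label{sec:model}

The response of unit $i = 1, \ldots, n$ depends on a vector $\X_{i}$ of $d \geq 1$ covariates
through
\[
	Y_{i} = \f(\X_{i})^{\top} \bm{\beta} + \varepsilon_{i} \, ,
	\qquad
	\f(\x) = (1, x_{1}, \ldots, x_{d})^{\top} ,
\]
where $\bm{\beta} \in \R^{d+1}$ collects the intercept and the slopes.
The errors are centered and uncorrelated, have a common finite variance,
and are independent of the covariates.
The $\X_{i}$ are independent copies of a random vector $\X$
with Lebesgue density $f_{\X}$ and finite second moments.

\section{Continuous Subsampling Design}
\label{sec:design}

Fix a proportion $0 < \alpha < 1$.
A \emph{subsampling design} is a measure $\xi$ on $\R^{d}$ whose density $f_{\xi}$ satisfies
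\[
	0 \leq f_{\xi} \leq f_{\X}
	\qquad \mbox{and} \qquad
	\int f_{\xi}(\x) \diff \x = \alpha \, .
\]
It describes the rule which keeps a unit at $\x$ with probability $f_{\xi}(\x) / f_{\X}(\x)$.
Densities which agree almost everywhere are identified.
A subsampling design is \emph{$D$-optimal} if it maximizes the determinant
of the information matrix
\[
	\M(\xi) = \int \f(\x) \f(\x)^{\top} f_{\xi}(\x) \diff \x \, .
\]

For $\av \in \R^{d}$ and a positive definite matrix $\Bm$, write
$\dist_{\Bm}(\x, \av) = (\x - \av)^{\top} \Bm^{-1} (\x - \av)$
for the (squared) Mahalanobis distance.
Its level sets in $\x$ are Lebesgue null sets.
Hence $\dist_{\Bm}(\X, \av)$ has no atoms, and its $(1 - \alpha)$-quantiles are exactly
the numbers $q$ with $\Prob(\dist_{\Bm}(\X, \av) \geq q) = \alpha$.
The \emph{tail design} for $(\av, \Bm)$ is the subsampling design $\zeta$ with density
\begin{equation}
	\label{eq:tail}
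	f_{\zeta}(\x)
	= \begin{cases}
		f_{\X}(\x) & \mbox{if } \dist_{\Bm}(\x, \av) \geq q \, , \\
		0 & \mbox{if } \dist_{\Bm}(\x, \av) < q \, .
	\end{cases}
\end{equation}
If there are several such quantiles $q$, they all give the same design,
because the acceptance regions are nested and have equal probability.

\subsection{General Case}
\mbox{}

The center and the scatter matrix of a subsampling design $\xi$ are
\[
	\m(\xi) = \frac{1}{\alpha} \int \x f_{\xi}(\x) \diff \x \, ,
	\qquad
	\Sm(\xi) = \int (\x - \m(\xi)) (\x - \m(\xi))^{\top} f_{\xi}(\x) \diff \x \, .
\]
As $\xi$ gives no mass to hyperplanes, $\Sm(\xi)$ is positive definite.
Without further assumptions on $f_{\X}$, optimality is a fixed point property.

\begin{theorem}[{\citealp[Theorem~3.1]{glemser2023}}]
	\label{theorem:general}
	A subsampling design $\xi$ is $D$-optimal if and only if it equals
	the tail design for $(\m(\xi), \Sm(\xi))$.
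\end{theorem}

The proof also shows that at most one design has this property.

\subsection{Covariates With Elliptical Distribution}
\mbox{}

The distribution of $\X$ is \emph{elliptical} if
$f_{\X}(\x) = f_{0}(\dist_{\Sig}(\x, \mx))$
for a function $f_{0}$ of one variable, a vector $\mx$ and a positive definite matrix $\Sig$.
Then $\mx$ is the mean of $\X$, and $\Sig$ may be scaled to be its covariance matrix.
In this case the optimum is explicit.

\begin{theorem}[{\citealp[Theorem~3.6]{glemser2023}}]
	\label{theorem:elliptical}
	Suppose that $\X$ is elliptical with mean $\mx$ and covariance matrix $\Sig$.
	Then there is exactly one $D$-optimal subsampling design $\xi_{\alpha}^{*}$,
	namely the tail design for $(\mx, \Sig)$.
\end{theorem}

The centered spherical case is obtained for $\mx = \mathbf{0}$ and $\Sig$ a multiple
of the identity.
The theorem also covers $d = 1$, where it gives the result of \citet{reuter2023}
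that a symmetric covariate should be sampled from its two tails of mass $\alpha / 2$.

The idea of the proof is as follows.
The determinant of $\M(\xi)$ is bounded by a strictly increasing function of the single number
$\int \dist_{\Sig}(\x, \mx) f_{\xi}(\x) \diff \x$.
The tail design is the only maximizer of this number, and by its symmetry it attains the bound.

The same bound measures the cost of departing from the optimum.
We express it in terms of the efficiency for the slopes,
$\eff(\xi) = (\det \Sm(\xi) / \det \Sm(\xi_{\alpha}^{*}))^{1/d}$.

\begin{corollary}
	\label{corollary:efficiency}
	In the setting of Theorem~\ref{theorem:elliptical}, let $q$ be the threshold
	of $\xi_{\alpha}^{*}$ in~\eqref{eq:tail}.
	Every subsampling design $\xi$ satisfies
	\[
		1 - \eff(\xi)
		\geq \frac{\int |\dist_{\Sig}(\x, \mx) - q| \,
				|f_{\xi_{\alpha}^{*}}(\x) - f_{\xi}(\x)| \diff \x}
			{\int \dist_{\Sig}(\x, \mx) f_{\xi_{\alpha}^{*}}(\x) \diff \x} \, ,
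	\]
	with equality for uniform random subsampling, $f_{\xi} = \alpha f_{\X}$.
\end{corollary}

\begin{example}[independent uniform covariates]
	The proof of Theorem~\ref{theorem:elliptical} uses only that the distribution
	of $\Sig^{-1/2} (\X - \mx)$ is invariant under sign changes and permutations
	of the coordinates.
	This also holds for independent covariates whose standardized versions
	share a symmetric distribution.
	For instance, if $\X$ is uniform on a product of intervals,
	the tail design for $(\mx, \Sig)$ is still the unique $D$-optimal design.
\end{example}

\section{Discussion}
\label{sec:discussion}

The proof of \citet{glemser2023} replaces each competing design by its average
over all rotations.
This average has to be constructed, shown to respect the bound $f_{\X}$,
and shown to be at least as good as the competitor
(their Lemmas~A.3--A.5 and Theorem~A.6).
In standardized coordinates, its information matrix is the matrix $\D(\xi)$ of our Appendix.
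We use $\D(\xi)$ only to bound a determinant,
so we never need to know that it belongs to a design.
Symmetry is applied to the tail design alone.

A shorter route than theirs is to insert the tail design directly into the equivalence theorem,
in the spirit of the normal example of \citet{pronzato2021}.
That route still rests on the whole equivalence theorem.
Sufficiency gives optimality, strict concavity of $\ln \det$ makes the optimal
information matrix unique, and necessity is then used to pass from the matrix to the design.
Here the one strict inequality in~\eqref{eq:chain} replaces all three steps.
Our proof of Theorem~\ref{theorem:elliptical} involves no directional derivative,
sensitivity function or mixture of designs,
and it does not presuppose that an optimum exists.

Mixtures occur only in the ``only if'' part of Theorem~\ref{theorem:general}.
There we use the familiar perturbation behind equivalence theorems
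since \citet{kiefer1960}, which is immediate in our coordinates
because the perturbed matrix is diagonal.
A counterpart of that statement for \emph{minimizing} the determinant,
with the interior of the ellipsoid in place of the exterior,
is known in robust statistics \citep[Theorem~3.2]{cator2012}.

The equivalence theorem of \citet{sahm2001} of course reaches further,
to other criteria and to bounding measures with atoms.
We have addressed only the $D$-criterion for covariates with a density.

\appendix

\section{Technical Details}

Fix $\av \in \R^{d}$ and a positive definite matrix $\Bm$.
Let $\zeta$ be the tail design for $(\av, \Bm)$ and $q$ its threshold.
We abbreviate $\z = \Bm^{-1/2} (\x - \av)$, so that $\Vert \z \Vert^{2} = \dist_{\Bm}(\x, \av)$.
For a subsampling design $\xi$ put
\[
	\N(\xi) = \int \f(\z) \f(\z)^{\top} f_{\xi}(\x) \diff \x \, ,
	\qquad
	v(\xi) = \frac{1}{d} \int \Vert \z \Vert^{2} f_{\xi}(\x) \diff \x > 0 \, .
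\]
Since $\f(\z) = \mathbf{Q} \f(\x)$ for a fixed nonsingular matrix $\mathbf{Q}$, we have
$\det \N(\xi) = (\det \mathbf{Q})^{2} \det \M(\xi)$.
Thus $D$-optimality means maximizing $\det \N(\xi)$.
The first diagonal entry of $\N(\xi)$ is $\alpha$, and the other $d$ have mean $v(\xi)$.
We compare $\N(\xi)$ with the diagonal matrix of the same size
\[
	\D(\xi) = \diag(\alpha, v(\xi), \ldots, v(\xi)) \, .
\]

\begin{lemma}
	\label{lemma:comparison}
	Every subsampling design $\xi \neq \zeta$ satisfies $v(\xi) < v(\zeta)$ and
	\begin{equation}
		\label{eq:chain}
		\det \N(\xi) \leq \det \D(\xi) < \det \D(\zeta) \, .
	\end{equation}
	In particular, if $\N(\zeta) = \D(\zeta)$, then $\zeta$ is the unique $D$-optimal
	subsampling design.
\end{lemma}

\begin{proof}
	The nonnegative definite matrix $\D(\xi)^{-1/2} \N(\xi) \D(\xi)^{-1/2}$ has trace $d + 1$.
	Its eigenvalues thus have arithmetic mean one, and so their product is at most one.
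	This is the first inequality in~\eqref{eq:chain}.

	Because $\xi$ and $\zeta$ have the same mass,
	\begin{equation}
		\label{eq:exchange}
		v(\zeta) - v(\xi)
		= \frac{1}{d} \int \left(\Vert \z \Vert^{2} - q\right)
			\left(f_{\zeta}(\x) - f_{\xi}(\x)\right) \diff \x \, .
	\end{equation}
	Where the first factor is nonnegative, the second is $f_{\X} - f_{\xi} \geq 0$.
	Where the first factor is negative, the second is $- f_{\xi} \leq 0$.
	The integrand is therefore nonnegative.
	The first factor vanishes only on a null set,
	and the second is nonzero on a set of positive measure as $\xi \neq \zeta$.
	Hence $v(\xi) < v(\zeta)$, which gives the second inequality in~\eqref{eq:chain}.
\end{proof}

Each theorem now follows from its own choice of $(\av, \Bm)$, independently of the other.

\begin{proof}[Proof of Theorem~\ref{theorem:general}]
	Given $\xi$, fix $(\av, \Bm) = (\m(\xi), \Sm(\xi))$.
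	By the definition of center and scatter,
	$\N(\xi) = \diag(\alpha, 1, \ldots, 1) = \D(\xi)$.
	If $\xi = \zeta$, then $\xi$ is the unique $D$-optimal design
	by Lemma~\ref{lemma:comparison}.

	If $\xi \neq \zeta$, let $h_{jk}$, $0 \leq j, k \leq d$, be the entries of
	$\N(\zeta) - \N(\xi)$.
	Then $h_{00} = 0$, and $h = \sum_{j=1}^{d} h_{jj} = d \, (v(\zeta) - v(\xi))$
	is positive by the lemma.
	For $0 < t < 1$, the mixture $\xi_{t} = (1 - t) \xi + t \zeta$ is a subsampling design,
	and the off-diagonal entries of $\N(\xi_{t})$ are $t h_{jk}$.
	Every term in the expansion of the determinant, except the product of the diagonal,
	contains at least two of them. So
	\[
		\det \N(\xi_{t})
		= \alpha \prod_{j=1}^{d} (1 + t h_{jj}) + O(t^{2})
		= \alpha + \alpha h t + O(t^{2}) \, .
	\]
	For small $t$ this exceeds $\alpha = \det \N(\xi)$, and $\xi$ is not $D$-optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:elliptical}]
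	Take $(\av, \Bm) = (\mx, \Sig)$.
	Both the density of $\Sig^{-1/2} (\X - \mx)$ and the region $\Vert \z \Vert^{2} \geq q$
	are unchanged when a coordinate $z_{j}$ changes sign or two coordinates are exchanged.
	By the sign changes, the integrals of $z_{j}$ and of $z_{j} z_{k}$, $j \neq k$,
	under $\zeta$ vanish.
	By the exchanges, the integrals of $z_{1}^{2}, \ldots, z_{d}^{2}$ are equal.
	Hence $\N(\zeta) = \D(\zeta)$, and Lemma~\ref{lemma:comparison} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corollary:efficiency}]
	Keep $(\av, \Bm) = (\mx, \Sig)$, so that $\zeta = \xi_{\alpha}^{*}$.
	For $\xi = \zeta$ both sides vanish, so let $\xi \neq \zeta$.
	As $\Sm(\xi)$ is the Schur complement of the entry $\alpha$ in $\M(\xi)$,
	we have $\det \M(\xi) = \alpha \det \Sm(\xi)$.
	By~\eqref{eq:chain} and $\N(\zeta) = \D(\zeta)$,
	\[
		\eff(\xi) = \left(\frac{\det \N(\xi)}{\det \N(\zeta)}\right)^{1/d}
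		\leq \frac{v(\xi)}{v(\zeta)}
		= 1 - \frac{v(\zeta) - v(\xi)}{v(\zeta)} \, .
	\]
	Now insert~\eqref{eq:exchange}, whose integrand equals its absolute value.
	For $f_{\xi} = \alpha f_{\X}$, the symmetries of the preceding proof give
	$\N(\xi) = \D(\xi)$ and hence equality.
\end{proof}

\end{document}
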